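# ASYMPTOTIC CRYSTALLIZATION OF FITZHUGH–NAGUMO OPTIMAL CONTROLS FOR SMALL DIFFUSION AND WEAK RECOVERY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal excitation of a resting FitzHugh–Nagumo medium on an interval or a polygon, with a constant target and a box-constrained distributed control. We consider long horizons $T$, weak recovery, diffusion $D\ll T^{-2}$, and a regularization parameter $\alpha$ of order $T^{d+1}$, where $d$ is the dimension. In this regime we determine the optimal value to leading order and find a sharp threshold for $\alpha/T^{d+1}$. Above it, the optimal control is unique and small, and its distance to small approximate controls obeys an a posteriori bound with a constant independent of $D$. Below it, every optimal control concentrates at separated ignition sites. All but a vanishing fraction of these sites are asymptotically equally spaced on an interval, and have asymptotically regular hexagonal Voronoi cells on a polygon. Consequently, the optimal value need not converge to that of the diffusionless problem as $D\to0$, and a time-independent mesh for piecewise constant controls can need order $D^{-d/2}$ cells although all data are constant.

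**Keywords.** FitzHugh–Nagumo system, optimal control, vanishing diffusion, crystallization, a posteriori estimate.

**2020 Mathematics Subject Classification.** Primary 49J20; Secondary 35B25, 35K57, 52C15, 65M15.

## 1. Introduction

The FitzHugh–Nagumo equations are a standard model of an excitable medium. A weak stimulus dies out, whereas a strong one creates a front that travels without further input. We ask how such a medium should be stimulated if all of it is to be excited at the least quadratic cost.

Let $\Omega\subset\mathbb R^d$ be a bounded interval ($d=1$) or a bounded Lipschitz polygon ($d=2$), and let $Q=\Omega\times(0,T)$. The state system is

$$
\begin{cases}
y_t-D\Delta y+f(y)+z=u&\text{in }Q,\\
z_t+bz-\varepsilon y=0&\text{in }Q,\\
y=0&\text{on }\partial\Omega\times(0,T),\\
y(\cdot,0)=z(\cdot,0)=0&\text{in }\Omega,
\end{cases}\tag{1.1}
$$

with $f(s)=s(s-a)(s-1)$ and $D,\varepsilon,b>0$. For $\alpha>0$ we minimize

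$$
j(u)=\tfrac12\|y-1\|_Q^2+\tfrac12\|z\|_Q^2+\tfrac\alpha2\|u\|_Q^2
\quad\text{over}\quad
\mathcal U_{\rm ad}=\{u\in L^2(Q):u_a\le u\le u_b\},\tag{1.2}
$$

where $\|\cdot\|_Q$ is the norm of $L^2(Q)$. Throughout, the finite constants $a,u_a,u_b$ satisfy

$$
0<a<\tfrac12,\qquad u_a\le0,\qquad u_b>\max_{[0,a]}f .\tag{1.3}
$$

Thus the control can be switched off, and it is strong enough to excite the medium. For unit diffusion and no recovery, fronts have speed $c=(1-2a)/\sqrt2>0$.

Existence, optimality conditions and local stability for FitzHugh–Nagumo control were established by Casas, Ryll and Tröltzsch [7, 8]. Less is known about global minimizers. For semilinear elliptic problems, Ahmad Ali, Deckelnick and Hinze [1] gave a sufficient condition for global optimality, and Pighin [20] constructed targets with several minimizers.

Our starting point is Phuong [19], who proved a posteriori error bounds for (1.1)–(1.2) with general bounded data. The control bound there assumes a convexity condition that requires $\alpha$ to be exponentially large in $T$. That paper leaves open whether the hypothesis can be weakened, whether estimates can be uniform in parameters such as $D$, and what adaptive refinement can gain. We address these questions for (1.2) by determining the asymptotic shape of its global minimizers.

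Spatial patterns in control problems have been found before. Brock and Xepapadeas [6] identified a linear instability of Turing type in optimality systems. Mazari and Ruiz-Balet [18] proved that optimal resources in a stationary logistic model fragment as the diffusion vanishes. Spatial release strategies for a bistable population were optimized in [10], and Turelli and Barton [22] estimated good release spacings from approximate models. The closest analytical work is that of Kohn, Otto, Reznikoff and Vanden-Eijnden [16] and Kohn, Reznikoff and Tonegawa [17] on the action of the balanced Allen–Cahn equation. There, in one dimension, a competition between nucleation and propagation selects the number of interfaces. The same competition acts here, but propagation is free and point nucleation has a leading-order cost in the plane as well. Our geometric input is Fejes Tóth's theorem on sums of moments [11, 14], whose stability has been studied in [5, 15]. We know of no earlier proof of a hexagonal pattern for global minimizers of a parabolic control problem.

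Section 3 defines an ignition cost $E_*\in(0,\infty)$ that depends only on $d$, $a$ and $u_b$. We fix $\Omega,a,u_a,u_b$ and consider any sequence of parameters $(D,\varepsilon,b,\alpha,T)$ with

$$
T\to\infty,\qquad
\frac{2E_*\alpha}{c^dT^{d+1}}\to\theta\in(0,\infty),\qquad
\varepsilon_T:=\varepsilon\min\{T,b^{-1}\}\to0,\qquad
\lambda:=cT\sqrt D\to0 .\tag{1.4}
$$

The length $\lambda$ is the distance travelled by a front during the horizon. No lower bound is imposed on $D$. Put $\theta_c=1$ if $d=1$ and $\theta_c=\pi/3$ if $d=2$. Under (1.3) and (1.4), we prove the following results.

- The optimal value is $\frac12T|\Omega|\,(1-\gamma(\theta)+o(1))$ for an explicit function $\gamma$, which is positive exactly when $\theta<\theta_c$. It follows that, for suitable fixed $\varepsilon,b,\alpha,T$, the optimal values for all small $D>0$ are an arbitrarily small fraction of the value at $D=0$.
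- If $\theta<\theta_c$, every optimal control concentrates near $N\asymp\lambda^{-d}$ sites and spends asymptotically the same energy at each. For $d=2$, all but $o(N)$ sites have an asymptotically regular hexagonal Voronoi cell of explicit size. For $d=1$, all but $o(N)$ gaps are asymptotically equal.
- If $\theta>\theta_c$, the optimal control is eventually unique, and $j$ has global quadratic growth uniformly in $D$. The control estimate of [19] then holds for small approximate controls, with convexity constant $\alpha/2$. It fails for the same class of controls if $\theta<\theta_c$. The true threshold is therefore of order $T^{d+1}$.
- If $\theta<\theta_c$, piecewise constant controls on any time-independent mesh with $o(N)$ convex cells have relative error at least $1-o(1)$.

The main difficulty is the lower bound, since a control may hold the medium near an unstable state, combine many weak pulses, or push existing fronts. We show that none of these strategies helps at leading order.

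The results are asymptotic and concern the constant data in (1.1)–(1.2). The condition $\varepsilon_T\to0$ makes the recovery variable a small perturbation, so repeated firing is not covered.

Section 2 collects comparison estimates. Sections 3 and 4 treat ignition and propagation, and Section 5 treats the limiting geometric problem. Section 6 proves the value formula and the crystallization theorem. Section 7 establishes the reliability threshold and the mesh bound, and Section 8 concludes.

## 2. The state system and comparison estimates

Problem (1.1) has a unique bounded weak solution for each admissible control, and (1.2) has a minimizer [19, Theorems 2.1 and 3.1].

The results of Sections 6 and 7 are stated in the original variables. Elsewhere, and in all proofs, we replace $x$ by $x/\sqrt D$. The diffusion coefficient becomes one, and $j$ and all squared norms are divided by $D^{d/2}$. Controls are extended by zero outside their domain. Write

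$$
\mathcal Pv=v_t-\Delta v+f(v),\qquad \mathcal F(s)=\int_0^sf,\qquad U_*=\max\{|u_a|,u_b\},\qquad a_0=a/6 .
$$

Then $f'\ge-1$ on $\mathbb R$ and $f'\ge a/2$ on $(-\infty,a_0]$. Fix $M>1$ such that $f(s)>U_*+s$ and $f(-s)<-U_*-s$ for all $s\ge M$.

Solutions on $\mathbb R^d$ are always the bounded ones. If $|\mathcal Pv|\le U_*+1$ and $|v(\cdot,0)|\le M$, then $|v|\le M$. We use the comparison principle, the strong maximum principle and interior parabolic estimates freely. Constants $C$ depend only on $\Omega,a,u_a,u_b$ and $\theta$. The word "eventually" refers to the sequence in (1.4).

### 2.1. Uniform bounds and locality

**Lemma 2.1.** *If $\varepsilon_T\le1$, every admissible state satisfies $|y|\le M$ and $|z|\le M\varepsilon_T$.*

*Proof.* Let $M'=\|y\|_\infty$. The formula $z=\varepsilon\int_0^te^{-b(t-s)}y\,ds$ gives $|z|\le\varepsilon_TM'$, so $|\mathcal Py|\le U_*+M'$. If $M'>M$, a constant slightly smaller than $M'$ is a supersolution and its negative is a subsolution. This contradicts the definition of $M'$. □

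**Lemma 2.2.** *Let $\delta\ge0$. Suppose $|v|,|w|\le M$ and $\mathcal Pv\le\mathcal Pw+\delta$ in $B_R(x_0)\times(t_0,t_0+s)$, and $v\le w+\delta$ on $B_R(x_0)$ at time $t_0$. Then*

$$
(v-w)(x_0,t_0+s)\le e^{2s}\big(\delta+8Me^{-R/2}\big).
$$

*Proof.* Take $x_0=0$ and $t_0=0$. The difference satisfies a linear parabolic inequality with right-hand side $\delta$ and potential at least $-1$. The function $e^{2t}(\delta+4Me^{-R/2}\sum_i\cosh x_i)$ is a supersolution and dominates the difference on the parabolic boundary. □

**Lemma 2.3.** *Let $|k|\le U_*$ and $\|k\|^2_{L^2(\mathbb R^d\times I)}\le\sigma\le1$ for every time interval $I$ of length one. Let $g_t-\Delta g+g=k$ with $g(\cdot,0)=0$. Then, for $|v|\le M$,*

$$
|g|\le C\sigma^{1/3},\qquad |\mathcal P(v-g)-(\mathcal Pv-k)|\le C\sigma^{1/3}.\tag{2.1}
$$

*If also $v(\cdot,0)=0$ and $|\mathcal Pv-k|\le\delta$ on $\mathbb R^d$, with $\sigma,\delta$ sufficiently small, then $|v|\le C(\sigma^{1/3}+\delta)$ at all times.*

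*Proof.* For $d\le2$, the heat kernel is bounded in $L^{3/2}(\mathbb R^d\times(i,i+1))$ uniformly in $i\ge0$. Also $\|k\|^3_{L^3(\mathbb R^d\times I)}\le U_*\sigma$. Hölder's inequality and the factor $e^{-t}$ in Duhamel's formula bound $g$. The second expression in (2.1) equals $|g+f(v-g)-f(v)|$. For the last assertion, compare $v-g$ with the constants $\pm\frac2a(\delta+C\sigma^{1/3})$. □

### 2.2. Fronts

For small $|\nu|$, the cubic $f-\nu$ has roots $m_-<m_0<m_+$ close to $0,a,1$. Both $m_-$ and $m_+-1$ have the sign of $\nu$. The decreasing function

$$
\varphi_\nu(s)=m_-+\frac{m_+-m_-}{1+\exp\big((m_+-m_-)s/\sqrt2\big)}
$$

is convex on $[0,\infty)$ and satisfies

$$
-\varphi_\nu''-c_\nu\varphi_\nu'+f(\varphi_\nu)=\nu,\qquad c_\nu=\frac{m_-+m_+-2m_0}{\sqrt2}.\tag{2.2}
$$

In particular, $c_\nu\to c$ as $\nu\to0$. Put $\beta=(1+a)/2$. We use the spreading theorem of Aronson and Weinberger [3] in the following form.

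**(AW)** For each small $|\nu|$ there is a radius $R_\nu$ with the following property. The solution of $\mathcal Pv=\nu$ with initial value $\beta$ on $B_{R_\nu}$ and $m_-$ elsewhere satisfies $\sup_{|x|\le c't}|v(x,t)-m_+|\to0$ as $t\to\infty$, for every $c'\in(0,c_\nu)$.

## 3. The cost of ignition

Let $\mathcal K$ be the set of measurable functions $k:\mathbb R^d\times(0,\infty)\to[0,u_b]$. Let $v^k$ solve $\mathcal Pv^k=k$ with zero initial value. We say that $k$ *ignites* if $v^k(\cdot,t)\to1$ locally uniformly. Define

$$
E_*=\inf\big\{\tfrac12\|k\|_{L^2}^2:\ k\in\mathcal K\text{ has bounded support and ignites}\big\}.\tag{3.1}
$$

**Lemma 3.1.** *We have $0<E_*<\infty$. If $k\in\mathcal K$ and $v^k(\cdot,t_0)>\beta$ on a closed ball of radius $R_0$ for some $t_0$, then $\frac12\|k\|^2_{L^2}\ge E_*$.*

*Proof.* Given such a $k$, set it to zero after $t_0$ and outside a large ball. By Lemma 2.2 the strict inequality persists. The truncated control ignites, by (AW) and comparison from above with $\dot w=-f(w)$, $w(0)=M$. This proves the second assertion.

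By (1.3), the solution of $\dot w=u_b-f(w)$, $w(0)=0$, exceeds $\beta$ in finite time. Truncating $k\equiv u_b$ therefore gives $E_*<\infty$. Lemma 2.3 gives $E_*>0$. □

### 3.1. Steady states and entire solutions

The next lemma is related to the sharp-threshold results of [9, 21]. It needs no decay at infinity.

**Lemma 3.2.** *Let $\Delta w=f(w)$ on $\mathbb R^d$, with $0\le w\le1$ and $w\not\equiv0$. Let $\eta>0$, and let $v$ solve $\mathcal Pv=\eta\mathbf 1_{B_1\times(0,1)}$ with $v(\cdot,0)=w$. Then $v(\cdot,t)>\beta$ on $\overline B_{R_0}$ for large $t$.*

*Proof.* Call a bounded steady state $W$ *stable* if $\int(|\nabla\psi|^2+f'(W)\psi^2)\ge0$ for all $\psi\in C_c^\infty$. We first recall why only $0$ and $1$ are stable.

Stability yields a positive solution of $\Delta\phi=f'(W)\phi$. The quotient $\omega=\partial_iW/\phi$ satisfies $\operatorname{div}(\phi^2\nabla\omega)=0$. Since $d\le2$ and $\nabla W$ is bounded, $\int_{B_R}(\phi\omega)^2=O(R^2)$. These two properties force $\omega$ to be constant, by the Liouville theorem of [4]; see also [2, Proposition 2.1]. Thus $W$ is constant or a strictly monotone function of one variable. In the latter case it joins two zeros of $f$ with the same value of $\mathcal F$, which is impossible because $\mathcal F(1)<\mathcal F(0)<\mathcal F(a)$. The constant $a$ is unstable since $f'(a)<0$.

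The lemma is clear for $w\equiv1$. Otherwise $0<w<1$ and $w$ is unstable. On some ball, $-\Delta+f'(w)$ has a negative principal Dirichlet eigenvalue. Extend its positive eigenfunction $\psi$ by zero. For small $s>0$, the function $w+s\psi\le1$ is a weak subsolution and is not a steady state. The strong maximum principle gives $v(\cdot,1)>w$, so $v(\cdot,1)\ge w+s\psi$ for small $s$.

The unforced solution starting from $w+s\psi$ increases locally uniformly to a steady state $W$, and $W>w+s\psi$ everywhere. Suppose $W$ were unstable. The same construction would give a supersolution $W-s'\psi'\ge w+s\psi$, contradicting convergence to $W$. Hence $W\equiv1$, and comparison finishes the proof. □

The following argument uses localized energies in the spirit of [13].

**Lemma 3.3.** *Let $w\not\equiv0$ be a bounded nonnegative solution of $\mathcal Pw=0$ on $\mathbb R^d\times\mathbb R$. Then some sequence of space-time translates of $w$ converges locally uniformly to a nonzero steady state with values in $[0,1]$.*

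*Proof.* Comparison with the ordinary differential equation gives $w\le1$, and all derivatives of $w$ are bounded. Let $\chi=e^{-\iota(|x|+|t|)}$ with $0<\iota\le a/4$. Testing with $\chi w$ over space-time gives

$$
\int\chi\big(|\nabla w|^2+f(w)w\big)\le\iota\int\chi\big(|\nabla w|^2+w^2\big).
$$

Since $f(w)w\ge\frac a2w^2-C\mathbf 1_{\{w>a_0\}}$, it follows that

$$
0<\int\chi\big(|\nabla w|^2+w^2\big)\le C\int_{\{w>a_0\}}\chi .
$$

Testing with $\chi w_t$ gives

$$
\int\chi w_t^2=\int\chi_t\big(\tfrac12|\nabla w|^2+\mathcal F(w)\big)-\int w_t\nabla w\cdot\nabla\chi .
$$

Using $|\mathcal F(w)|\le Cw^2$ and Young's inequality, we obtain $\int\chi w_t^2\le C\iota\int_{\{w>a_0\}}\chi$.

For large $R$, put $Z_R=B_R\times(-R,R)$ and $\iota=R^{-d-2}$. The weight varies by a bounded factor on each translate of $Z_R$. By Fubini's theorem,

$$
\int_{\{w>a_0\}}\chi(x,t)\Big(\int_{(x,t)+Z_R}w_t^2\Big)dx\,dt\le\frac CR\int_{\{w>a_0\}}\chi .
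$$

Hence there is a point $(x_R,t_R)$ with $w(x_R,t_R)>a_0$ and $\int_{(x_R,t_R)+Z_R}w_t^2\le C/R$. Translate these points to the origin and let $R\to\infty$ along a subsequence. □

### 3.2. Controls below the ignition cost

**Proposition 3.4.** *For every $E<E_*$ there are $K<\infty$ and $\delta_0\in(0,a_0)$ with the following property. If $k\in\mathcal K$, $\frac12\|k\|^2_{L^2}\le E$, and*

$$
\mathcal Pv=k+\delta_0,\qquad v(\cdot,0)=\delta_0,
$$

*then the set $\{t>0:\sup_xv(x,t)>a_0\}$ has measure at most $K$.*

*Proof.* We first bound the measure of $I_k=\{t:\sup_xv^k(x,t)>a_0/2\}$ uniformly in $k$. Suppose no such bound exists. For each $k$, the times $t$ with $\|k\|^2_{L^2(\mathbb R^d\times(t-n,t+n))}>1/n$ form a set of measure at most $4En^2$. We can therefore find controls $k_n$ of energy at most $E$, points $x_n$ and times $t_n>n$ with

$$
v^{k_n}(x_n,t_n)>a_0/2,\qquad \|k_n\|^2_{L^2(\mathbb R^d\times(t_n-n,t_n+n))}\le1/n .
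$$

Along a subsequence, the translates of $v^{k_n}$ by $(x_n,t_n)$ converge to a nonzero entire solution of $\mathcal Pw=0$. Lemma 3.3 and a diagonal argument give points $(x_n',t_n')$ such that $v^{k_n}(x_n'+\cdot,t_n')$ converges locally uniformly to a nonzero steady state.

Choose $\eta\in(0,u_b]$ with $E+\frac12\eta^2|B_1|<E_*$. After time $t_n'$, replace $k_n$ by $\eta\mathbf 1_{B_1(x_n')\times(t_n',t_n'+1)}$. For large $n$, Lemmas 3.2 and 2.2 show that the new state exceeds $\beta$ on $\overline B_{R_0}(x_n')$ at some time. This contradicts Lemma 3.1. Thus $|I_k|\le K$ for some $K=K(E)$.

Now $\omega=v-v^k\ge0$ solves a linear equation with source and initial value $\delta_0$. As long as $\omega\le a_0/2$, its potential is at least $a/2$ for $t\notin I_k$ and at least $-1$ for $t\in I_k$. Comparison with a function of time alone gives

$$
\omega\le\delta_0(1+2/a)e^{2K}.
$$

Choose $\delta_0$ so that this is less than $a_0/2$. By continuation the bound holds for all times, and $v\le a_0$ for $t\notin I_k$. □

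## 4. Propagation under controls of finite energy

### 4.1. Weak forcing

We first bound the speed at which a resting region can shrink, using a front as a barrier as in [12].

**Lemma 4.1.** *Given $c'>c$ and $\eta\in(0,a_0)$, there are $\sigma,K'>0$ with the following property. Let $0\le v\le M$, $k\in\mathcal K$ and $\mathcal Pv\le k+\sigma$ in $B_R\times(t_0,t_1)$. Suppose $v(\cdot,t_0)\le a/2$ on $B_R$, and $\|k\|^2_{L^2(B_R\times I)}\le\sigma$ for every interval $I\subset(t_0,t_1)$ of length at most one. Then*

$$
v(x,t)\le\eta\qquad\text{for }\ t_0+K'\le t\le t_1,\quad |x|\le R-c'(t-t_0)-K'.
$$

*Proof.* Take $t_0=0$. Choose $\nu>0$ so small that $m_-<\eta/3$ and $c_\nu<c'$, and put $m_1=(1+m_+)/2>1$. Choose $K_1$ such that, at time $K_1$, the solutions of $\dot w=-f(w)$ starting from $a/2$ and $M$ are strictly below $m_-$ and $m_1$, respectively.

Let $g\ge0$ be the function of Lemma 2.3 for $k\mathbf 1_{B_R\times(0,t_1)}$, and put $\tilde v=v-g$. Then $\mathcal P\tilde v\le C\sigma^{1/3}$. For large $K_2$ and small $\sigma$, Lemma 2.2 on time intervals of length $K_1$ gives

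$$
\tilde v(\cdot,K_1)\le m_-\ \text{ on }\overline B_{R-K_2},\qquad \tilde v\le m_1\ \text{ on }\overline B_{R-K_2}\times[K_1,t_1].
$$

We may also require

$$
g\le\eta/3,\qquad\mathcal P\tilde v\le\nu,\qquad \varphi_\nu(-K_2)\ge m_1,\qquad\varphi_\nu(K_2)\le2\eta/3,\qquad d/K_2\le c'-c_\nu .
$$

Let $\omega(x)=|x|$ for $|x|\ge K_2$, and $\omega(x)=(K_2^2+|x|^2)/(2K_2)$ otherwise. Then $|\nabla\omega|\le1$ and $\Delta\omega\le d/K_2$. For $W=\varphi_\nu(R-2K_2-c't-\omega(x))$, equation (2.2) gives

$$
\mathcal PW=\nu+(c_\nu-c'+\Delta\omega)\varphi_\nu'+(1-|\nabla\omega|^2)\varphi_\nu'' .
$$

The second term is nonnegative. The third vanishes outside $B_{K_2}$. Inside $B_{K_2}$ it is nonnegative as long as $c't\le R-3K_2$, because the argument of $\varphi_\nu$ is then nonnegative.

For these times, comparison on $B_{R-K_2}$ from time $K_1$ onward gives $\tilde v\le W$. If $|x|\le R-c't-4K_2$, then $W\le\varphi_\nu(K_2)$. The assertion follows with $K'=K_1+4K_2$. □

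### 4.2. Regions without ignition

**Proposition 4.2.** *Fix $E<E_*$ and $r,\rho>0$. Let $T_n\to\infty$, $0\le\delta_n\to0$ and $k_n\in\mathcal K$. Suppose that the norms $\|k_n\|_{L^2(B_{\rho T_n}\times(0,\infty))}$ are bounded and that*

$$
\tfrac12\|k_n\|^2_{L^2(B_{rT_n}(x)\times(0,\infty))}\le E\qquad\text{for all }x\in B_{\rho T_n}.
$$

*Then the solutions of $\mathcal Pv_n=k_n+\delta_n$, $v_n(\cdot,0)=0$, satisfy*

$$
\int_0^{\rho/c}v_n(0,T_n\tau)\,d\tau\to0 .
$$

*Proof.* We work along a subsequence realizing the upper limit of the integrals. Take $K,\delta_0$ from Proposition 3.4. Fix $c'>c$ and $\eta\in(0,\delta_0)$, and take $\sigma,K'$ from Lemma 4.1.

Call an interval $[l,l+1]$, $l\in\mathbb N_0$, *active* if $\|k_n\|^2_{L^2(B_{\rho T_n}\times(l,l+1))}>\sigma/2$. The number of active intervals is bounded. After passing to a subsequence, this number is constant and the rescaled positions $l/T_n$ converge in $[0,\infty]$. List $0$, $\rho/c'$ and the limits between them as $0=\tau_0<\dots<\tau_{J+1}=\rho/c'$.

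Let $\iota>0$ satisfy $20\iota\le r$ and $4\iota<\min_i(\tau_{i+1}-\tau_i)$, and put $\rho_i=\rho-21(i+1)\iota$. We claim that, for $0\le i\le J$ and large $n$,

$$
v_n(x,T_n\tau)\le\eta\quad\text{if}\quad\tau_i+3\iota\le\tau\le\tau_{i+1}-\iota,\quad|x|\le(\rho_i-c'\tau)T_n .\tag{4.1}
$$

We argue by induction on $i$. Put $\tau'=\max\{\tau_i-\iota,0\}$. At time $\tau'T_n$ we have $v_n\le\delta_0$ on the ball of radius $(\rho_{i-1}-c'\tau')T_n$, by the initial condition or by the preceding step. Let

$$
R=(\rho_{i-1}-c'\tau'-20\iota)T_n .
$$

If $R\le0$, then (4.1) is void. Otherwise cover $B_R$ by balls $B_{\iota T_n}(x_l)$ with $x_l\in B_R$, whose number is independent of $n$.

For each $l$, consider the solution of Proposition 3.4 started at time $\tau'T_n$ with control $k_n\mathbf 1_{B_{20\iota T_n}(x_l)}$. Up to time $(\tau_i+2\iota)T_n$, Lemma 2.2 shows that $v_n$ exceeds this solution on $B_{\iota T_n}(x_l)$ by at most

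$$
8Me^{6\iota T_n-19\iota T_n/2}=o(1).
$$

Each comparison solution is at most $a_0$ outside a set of times of measure at most $K$. Since $\iota T_n\to\infty$, there is a time $t_n\in[(\tau_i+\iota)T_n,(\tau_i+2\iota)T_n]$ at which $v_n\le a/2$ on all of $B_R$.

For large $n$, no active interval meets $[t_n,(\tau_{i+1}-\iota)T_n]$. Lemma 4.1 applies there and gives (4.1), because $t_n\ge\tau'T_n$ and $K'\le\iota T_n$.

By (4.1), the upper limit of the integrals is at most

$$
\eta\rho/c+M(\rho/c-\rho/c')+C(J+1)\iota .
$$

Let $\iota\to0$ first, and then $\eta\to0$ and $c'\to c$. □

### 4.3. Ignition sites

Put $L=cT$, and use the variables $X=x/L$ and $\tau=t/T$. In these variables fronts have unit speed and the horizon is one. To a square-integrable control $k$ we associate the measure

$$
\mu_k(B)=\frac1{2E_*}\int_0^\infty\!\!\int_{LB}k^2\,dx\,dt,\qquad B\subset\mathbb R^d,
$$

with total mass $|\mu_k|$.

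For $0<r<1$, an *$r$-site set* of $k$ is a maximal set $S$ such that the balls $B_r(s)$, $s\in S$, are disjoint and satisfy $\mu_k(B_r(s))\ge1-r$. It may be empty. Put $\tau_S(X)=\min\{1,\operatorname{dist}(X,S)\}$. Disjointness, Fubini's theorem and Chebyshev's inequality give

$$
(1-r)\,\#S\le|\mu_k|,\qquad \big|\{X:\mu_k(B_1(X))>1/r\}\big|\le r\,|B_1|\,|\mu_k| .\tag{4.2}
$$

**Corollary 4.3.** *For each $r\in(0,1)$ there is $\delta\in(0,1)$ with the following property. Let $T\ge1/\delta$, let $k\in\mathcal K\cap L^2$, and let $S$ be an $r$-site set of $k$. If $\mathcal Pv=k+\delta$ and $v(\cdot,0)=0$, then*

$$
\int_0^{\tau_S(X)}v(LX,T\tau)\,d\tau\le4Mr\qquad\text{whenever }\mu_k(B_1(X))\le1/r .
$$

*Proof.* Otherwise there are counterexamples with $\delta_n\to0$. After translation and passage to a subsequence, $X=0$ and $\tau_{S_n}(0)\to\tau_\infty$. Since $v_n\le M$, we have $\tau_\infty\ge4r$.

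For large $n$, each $X'\in B_{\tau_\infty-3r}$ has distance at least $2r$ from $S_n$. Maximality gives $\mu_{k_n}(B_r(X'))<1-r$. Apply Proposition 4.2 with $E=(1-r)E_*$, $\rho=c(\tau_\infty-3r)$ and $cr$ in place of $r$. The integral is then at most $3Mr+o(1)$, a contradiction. □

## 5. The limiting location problem

Let $H_A$ be the interval of length $A$ ($d=1$) or a regular hexagon of area $A$ ($d=2$), centred at the origin. Define

$$
\Gamma(A)=\int_{H_A}(1-|X|)_+\,dX,\qquad\gamma(\theta)=\sup_{A>0}\frac{\Gamma(A)-\theta}{A}.\tag{5.1}
$$

Here $\Gamma(A)$ represents the tracking cost saved by a site that serves the cell $H_A$, and $\theta$ is the price of that site.

The derivative $\Gamma'(A)$ is the mean of $(1-|X|)_+$ over $\partial H_A$. It is continuous, strictly decreasing while the inradius of $H_A$ is less than one, and zero afterwards. Moreover $\sup\Gamma=\int(1-|X|)_+dX=\theta_c$. Hence $\gamma(\theta)=0$ for $\theta\ge\theta_c$.

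For $\theta<\theta_c$, the supremum in (5.1) is positive and attained. A maximizer satisfies $\Gamma'(A)=\gamma(\theta)>0$. It is therefore unique. We denote it by $A_*$, and note that the inradius $r_*$ of $H_{A_*}$ satisfies $r_*<1$.

We use Fejes Tóth's theorem [11, 14] in the following form.

**(FT)** If $P$ is a square, $S\subset\mathbb R^2$ has $N\ge1$ points and $G:[0,\infty)\to[0,1]$ is nonincreasing, then

$$
\int_PG(\operatorname{dist}(X,S))\,dX\le N\int_{H_{|P|/N}}G(|X|)\,dX .
$$

The same inequality holds for an interval $P$. Indeed, $N$ intervals of radius $\rho$ cover at most $\min\{|P|,2\rho N\}$ of $P$, and one integrates over the level sets of $G$.

Let $\Omega_\lambda=\Omega/\lambda$, which is the domain in the variable $X$. Write $\langle\cdot\rangle$ for the mean over $\Omega_\lambda$. A neighbourhood of $\partial\Omega_\lambda$ of fixed width has measure $o(|\Omega_\lambda|)$ as $\lambda\to0$.

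**Lemma 5.1.** *Let $G:[0,\infty)\to[0,1]$ be nonincreasing and vanish on $[1,\infty)$. If $\lambda\to0$ and the finite sets $S=S_\lambda$ satisfy $|\Omega_\lambda|/\#S\to A\in(0,\infty]$, then*

$$
\limsup\,\langle G(\operatorname{dist}(\cdot,S))\rangle\le\frac1A\int_{H_A}G(|X|)\,dX,
$$

*where the right-hand side is zero for $A=\infty$.*

*Proof.* The case $A=\infty$ is clear. Otherwise, the function $A'\mapsto\int_{H_{A'}}G(|X|)dX$ is concave, nondecreasing and zero at zero. It has a supporting line $p_0+p_1A'$ at $A$, with $p_0,p_1\ge0$.

Partition $\mathbb R^d$ into cubes $P$ of side $R$. Points of $S$ outside $P$ affect the integrand only within distance one of $\partial P$. By (FT),

$$
\int_PG(\operatorname{dist}(X,S))\,dX\le p_0\,\#(S\cap P)+(p_1+C/R)|P| .
$$

Sum over the cubes meeting $\Omega_\lambda$, let $\lambda\to0$, and then let $R\to\infty$. □

Stability results for (FT) are known [15]. We include a proof for our truncated cost. It reduces the question to the classical cell estimate for disc packings [11].

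**Lemma 5.2.** *Let $\theta<\theta_c$. Suppose $|\Omega_\lambda|/\#S\to A_*$ and $\langle1-\tau_S\rangle\to\Gamma(A_*)/A_*$. After removal of $o(\#S)$ points, $S$ lies in $\Omega_\lambda$ and its points have mutual distances at least $2r_*-o(1)$. Moreover, for all but $o(\#S)$ points, the Voronoi cell is within Hausdorff distance $o(1)$ of a congruent copy of $H_{A_*}$ centred at that point.*

*Proof.* For $0<\rho<1$, let $V_\lambda(\rho)$ be the fraction of $\Omega_\lambda$ covered by the balls $B_\rho(s)$, $s\in S$. Put $V(\rho)=|H_{A_*}\cap B_\rho|/A_*$. Lemma 5.1 gives $\limsup V_\lambda(\rho)\le V(\rho)$, while the hypothesis says that $\int_0^1V_\lambda\to\int_0^1V$. Thus $V_\lambda\to V$ in $L^1(0,1)$. The convergence is pointwise, since $V_\lambda$ is monotone and $V$ is continuous. At $\rho=r_*$ it reads

$$
\Big|\Omega_\lambda\cap\bigcup_{s\in S}B_{r_*}(s)\Big|=(1+o(1))\,\#S\,|B_{r_*}| .
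$$

Enumerate these balls. All but $o(\#S)$ of them meet the earlier balls and the complement of $\Omega_\lambda$ in a set of measure $o(1)$. Remove the others. The remaining centres have mutual distances at least $2r'$, where $r'\to r_*$. Those outside $\Omega_\lambda$ lie near its boundary, so there are $o(\#S)$ of them, and we remove them too.

For $d=1$, every gap is now at least $2r'$ and the mean gap is at most $2r_*+o(1)$. This proves the assertion.

For $d=2$, put $R'=2r'/\sqrt3$ and intersect the Voronoi cell of $s$ with $B_{R'}(s)$. The result is a disc from which boundedly many caps have been removed, with half-angles $\phi_i\le\pi/6$. The caps are disjoint, because an open disc of radius $R'$ cannot contain three points with mutual distances at least $2r'$. Hence $\sum\phi_i\le\pi$.

The function $\psi(\phi)=\phi-\sin\phi\cos\phi$ is strictly convex on $[0,\pi/6]$ and vanishes at zero. The truncated cell therefore has area

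$$
R'^2\Big(\pi-\sum_i\psi(\phi_i)\Big)\ge R'^2\big(\pi-6\psi(\pi/6)\big)=2\sqrt3\,r'^2=A_*+o(1).
$$

The truncated cells are disjoint and lie in a fixed neighbourhood of $\Omega_\lambda$, so their mean area is at most $A_*+o(1)$. For all but $o(\#S)$ points, the inequality is thus an equality up to $o(1)$.

Strict convexity then forces six of the half-angles to equal $\pi/6-o(1)$. The six corresponding bisectors bound an almost regular hexagon centred at $s$. It contains the Voronoi cell, which is convex and has the same area up to $o(1)$. □

## 6. Optimal values and crystallization

Let $Y(X,\tau)=y(LX,T\tau)$, and define $Z$ likewise. Put $\theta_T=2E_*\alpha/(TL^d)$, so that $\theta_T\to\theta$. The original objective, divided by $\frac12T|\Omega|$, equals

$$
\mathcal J(u)=\Big\langle\int_0^1\big((1-Y)^2+Z^2\big)\,d\tau\Big\rangle+\theta_T\frac{|\mu_u|}{|\Omega_\lambda|}.\tag{6.1}
$$

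**Theorem 6.1.** *Under (1.3) and (1.4),*

$$
\min_{\mathcal U_{\rm ad}}j=\tfrac12T|\Omega|\,\big(1-\gamma(\theta)+o(1)\big).
$$

*Proof. Upper bound.* Fix $A>0$ and a small $\eta>0$. Choose $\nu<0$ so close to zero that $m_-\ge-\eta$, $m_+\ge1-\eta$ and $c_\nu>(1-\eta)c$. Choose an igniting $k\in\mathcal K$ with bounded support and $\frac12\|k\|^2_{L^2}\le(1+\eta)E_*$. Let $t_0$ be a time after the support of $k$ at which $v^k>\beta$ on $\overline B_{R_\nu}$.

Take a lattice with Voronoi cell $H_A$. Let $S$ consist of its points in $\Omega_\lambda$ at distance at least $2+5/c$ from the boundary, and set

$$
u(x,t)=\sum_{s\in S}k(x-Ls,t).
$$

Eventually the supports are disjoint, $u$ is admissible, and $|\mu_u|\le(1+\eta)\#S$.

By Lemma 2.1, $\mathcal Py\ge u-M\varepsilon_T\ge\nu$ eventually. Hence $y\ge m_-$, and Lemma 2.2 gives $y(\cdot,t_0)\ge\beta$ on every ball $B_{R_\nu}(Ls)$. Now compare $y$ with the solution in (AW), using Lemma 2.2 on balls of radius $5T$. The error is at most $8Me^{-T/2}$. Eventually,

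$$
Y(X,\tau)\ge1-2\eta\qquad\text{if }\tau\ge\eta\text{ and }\operatorname{dist}(X,S)\le(1-\eta)\tau .
$$

Comparison with $\dot w=M\varepsilon_T-f(w)$, $w(t_0)=M$, also gives $Y\le1+\eta$ for $\tau\ge\eta$. Therefore $\int_0^1(1-Y)^2d\tau\le\tau_S+C\eta$, and

$$
\limsup\mathcal J(u)\le1-\frac{\Gamma(A)-(1+\eta)\theta}{A}+C\eta .
$$

Letting $\eta\to0$ and optimizing over $A$ gives $\limsup\min\mathcal J\le1-\gamma(\theta)$.

*Lower bound.* Since $\mathcal J(0)=1$, it suffices to consider admissible controls with $\mathcal J(u)\le2$. They satisfy $|\mu_u|\le C|\Omega_\lambda|$.

Fix $r\in(0,1/2)$, and let $S$ be an $r$-site set of the positive part $u_+$. Eventually $M\varepsilon_T\le\delta$, with $\delta$ from Corollary 4.3. Then $y_+\le v$, where $\mathcal Pv=u_++\delta$ on $\mathbb R^d$ and $v(\cdot,0)=0$. That corollary and (4.2) give

$$
\Big\langle\int_0^{\tau_S}Y_+\,d\tau\Big\rangle\le Cr .
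$$

By a diagonal argument, we may let $r\to0$ slowly along the sequence. For $\tau<\tau_S$ use $(1-Y)^2\ge1+Y^2-2Y_+$. This yields

$$
\begin{aligned}
\mathcal J(u)\ge{}&1-\langle1-\tau_S\rangle+\theta\frac{\#S}{|\Omega_\lambda|}\\
&+\theta\,\frac{|\mu_u|-(1-r)\#S}{|\Omega_\lambda|}
+\Big\langle\int_0^1\big|Y-\mathbf 1_{\{\tau>\tau_S\}}\big|^2d\tau\Big\rangle-o(1).
\end{aligned}\tag{6.2}
$$

The first two terms on the second line are nonnegative. Along any subsequence with $|\Omega_\lambda|/\#S\to A\in(0,\infty]$, Lemma 5.1 bounds the first line from below by

$$
1-\frac{\Gamma(A)-\theta}{A}-o(1)\ge1-\gamma(\theta)-o(1),
$$

where the quotient is zero for $A=\infty$. □

**Theorem 6.2.** *Assume (1.3), (1.4) and $\theta<\theta_c$. Let $u$ be optimal controls, or more generally admissible controls with $j(u)\le\min j+o(T)$. Then there are numbers $r\to0$ and sets $\Sigma\subset\Omega$ of*

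$$
N=(1+o(1))\frac{|\Omega|}{A_*\lambda^d}
$$

*points with the following properties.*

(i) *The points of $\Sigma$ have mutual distances at least $(2r_*-o(1))\lambda$. For all but $o(N)$ of them, the Voronoi cell is within Hausdorff distance $o(\lambda)$ of a congruent copy of $\lambda H_{A_*}$ centred at that point.*

(ii) *The control concentrates at $\Sigma$:*

$$
\frac12\int_0^T\!\!\int_{B_{r\lambda}(s)}u^2\ge(1-r)E_*D^{d/2}\quad(s\in\Sigma),\qquad
\frac12\|u\|_Q^2=(1+o(1))NE_*D^{d/2}.
$$

(iii) *The excited region consists of balls growing from $\Sigma$:*

$$
\big\|y-\mathbf 1_{\{\operatorname{dist}(x,\Sigma)<c\sqrt D\,t\}}\big\|_Q^2=o(T).
$$

*Proof.* Take $r$ and $S$ as in (6.2). Since $\mathcal J(u)\to1-\gamma(\theta)$, every inequality in the last step of the preceding proof is asymptotically an equality. Because $\gamma(\theta)>0$ and its maximizer is unique, every subsequential limit $A$ equals $A_*$. Hence

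$$
|\Omega_\lambda|/\#S\to A_*,\qquad\langle1-\tau_S\rangle\to\Gamma(A_*)/A_*,\qquad|\mu_u|=(1+o(1))\#S,
$$

and the mean-square term in (6.2) tends to zero.

Apply Lemma 5.2. Removing $o(\#S)$ points changes $\tau_S$ only on a set of measure $o(|\Omega_\lambda|)$. Set $\Sigma=\lambda S$ and return to the original variables. □

**Remark 6.3.** For $d=1$ and $\theta<1$, we have $A_*=2\sqrt\theta$ and $1-\gamma=\sqrt\theta$. For $d=2$, put $m_6=\int_{H_1}|X|\,dX\approx0.3772$. If $\theta$ is small enough that $H_{A_*}\subset B_1$, then $A_*=(2\theta/m_6)^{2/3}$ and $1-\gamma=3(m_6^2\theta/4)^{1/3}$. In these two cases, respectively,

$$
\min j\sim|\Omega|\Big(\frac{E_*\alpha}{2c}\Big)^{1/2},\qquad
\min j\sim\frac{3|\Omega|}2\Big(\frac{m_6^2E_*\alpha}{2c^2}\Big)^{1/3}.
$$

Theorem 6.2 describes local order. It does not assert that the hexagons have one orientation throughout $\Omega$.

Let $j_0$ denote the optimal value for $D=0$, where the boundary condition is dropped and the problem decouples in $x$.

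**Corollary 6.4.** *Assume (1.3). For every $\eta>0$ there are $\varepsilon,b,\alpha,T>0$ such that $j_0>0$ and*

$$
\limsup_{D\to0}\ \min_{\mathcal U_{\rm ad}}j\le\eta\,j_0 .
$$

*Proof.* Choose $\theta$ with $1-\gamma(\theta)<\eta$, and parameters satisfying the first three conditions of (1.4). For $D=0$ and fixed $x$, a control that is no worse than zero has $\int_0^Tu^2\,dt\le T/\alpha\to0$. Lemmas 2.1 and 2.3 hold with the same proofs when there is no space variable, and give $\sup_t|y|\to0$. Hence $j_0=(1+o(1))\frac12T|\Omega|$.

If the asserted inequality failed for infinitely many members of this sequence, we could choose $D$ along them with $\lambda\to0$ and $\min j>\eta j_0$. This contradicts Theorem 6.1. □

## 7. The reliability threshold and mesh complexity

### 7.1. The small stationary control

The adjoint system is

$$
-p_t-D\Delta p+f'(y)p-\varepsilon q=y-1,\qquad-q_t+bq+p=z,
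$$

with zero terminal values and $p=0$ on the lateral boundary. By [19, Proposition 3.3], for bounded directions $h$,

$$
j'(u)h=(\alpha u+p,h)_Q,\qquad
j''(u)[h,h]=\alpha\|h\|_Q^2+\|\xi\|_Q^2+\|\zeta\|_Q^2-\int_Qf''(y)p\,\xi^2,\tag{7.1}
$$

where $(\xi,\zeta)$ is the linearized state. Put $\mathcal U_0=\{u\in\mathcal U_{\rm ad}:|u|\le\alpha^{-1/2}\}$.

**Lemma 7.1.** *Assume (1.3) and (1.4). Eventually, $j''(u)[h,h]\ge\frac\alpha2\|h\|_Q^2$ for all $u\in\mathcal U_0$ and all bounded $h$. The unique minimizer $\hat u$ of $j$ on $\mathcal U_0$ then satisfies $|\hat u|\le C/\alpha$ and the first-order optimality condition on $\mathcal U_{\rm ad}$.*

*Proof.* For $u\in\mathcal U_0$, constant barriers give $|y|\le\frac2a(\alpha^{-1/2}+M\varepsilon_T)=o(1)$. Thus $f'(y)\ge a/2$, and

$$
\|p\|_\infty\le\tfrac2a\big(2+\varepsilon\|q\|_\infty\big),\qquad\varepsilon\|q\|_\infty\le\varepsilon_T\big(\|p\|_\infty+\|z\|_\infty\big).
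$$

Hence $\|p\|_\infty\le C$. Testing the linearized equations with $\xi$ and $\zeta/\varepsilon$ gives $\|\xi\|_Q\le\frac2a\|h\|_Q$. By (7.1), $j''(u)[h,h]\ge(\alpha-C)\|h\|_Q^2$.

The minimizer on $\mathcal U_0$ is the pointwise projection of $-p/\alpha$ onto the smaller box. Since $C/\alpha<\alpha^{-1/2}$ eventually, this is also the projection onto $[u_a,u_b]$. □

The control $\hat u$ exists for every $\theta$. The next theorem shows that it is globally optimal above the threshold.

**Theorem 7.2.** *Assume (1.3), (1.4) and $\theta>\theta_c$. There is $c_1>0$, depending only on $\theta$ and $d$, such that eventually*

$$
j(u)-j(\hat u)\ge c_1\alpha\|u-\hat u\|_Q^2\qquad\text{for all }u\in\mathcal U_{\rm ad}.
$$

*In particular, $\hat u$ is the unique optimal control.*

*Proof.* Let $u^0=u\mathbf 1_{\{|u|\le\alpha^{-1/2}\}}\in\mathcal U_0$, with states $(y^0,z^0)$. Put $h=u-u^0$, $e_y=y-y^0$ and $e_z=z-z^0$. Since $hu^0=0$, formula (6.1) gives

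$$
|\Omega_\lambda|\big(\mathcal J(u)-\mathcal J(u^0)\big)=\theta_T|\mu_h|+\int_{\Omega_\lambda}\int_0^1\Psi\,d\tau\,dX,\tag{7.2}
$$

where $\Psi=(1-y)^2-(1-y^0)^2+z^2-(z^0)^2$ is evaluated at $(LX,T\tau)$. We estimate the integral in terms of $|\mu_h|$. All terms $o(1)$ below are uniform in $u$.

*The region where the state is small.* For a small fixed $\sigma_0>0$, let

$$
W=\{X:\mu_h(B_{5/c}(X))>\sigma_0\}.
$$

Its neighbourhood $W'$ of width two satisfies $|W'|\le C|\mu_h|$, by the argument for (4.2).

The state $y$ lies between the solutions of $\mathcal Pv^\pm=\pm(|h|+\alpha^{-1/2}+M\varepsilon_T)$ on $\mathbb R^d$ with zero initial value. Let $X\notin W$. Restricting $h$ to $B_{5T}(LX)$ changes $v^\pm(LX,t)$ by at most $8Me^{-T/2}$ for $t\le T$, by Lemma 2.2. Lemma 2.3 applies to the restricted control. For a suitable $\sigma_0$, we conclude that eventually $|y(LX,\cdot)|\le a_0$ for all $X\in\Omega_\lambda\setminus W$.

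Choose a smooth function $\chi(X)\in[0,1]$ that vanishes on $W$, equals one outside $W'$, and has $|\Delta_X\chi|\le C$. The difference $e_y$ solves a linear equation with source $h-e_z$, whose potential is at least $a/2$ wherever $\chi>0$. At each point, $\int_0^T|e_z|\,dt\le\varepsilon_T\int_0^T|e_y|\,dt$. Testing with $\chi$ times a smooth approximation of $\operatorname{sign}e_y$ gives

$$
\big(\tfrac a2-\varepsilon_T\big)\iint\chi|e_y|\,dx\,dt\le\|h\|_{L^1}+\iint|e_y|\,|\Delta_x\chi|\,dx\,dt .
$$

By the definition of $h$, we have $\|h\|_{L^1}\le\alpha^{1/2}\|h\|^2_{L^2}=2E_*\alpha^{1/2}|\mu_h|$. The last integral is at most $CTL^{d-2}|\mu_h|$. Divide by $TL^d\asymp\alpha$ and use $|\Psi|\le C(|e_y|+|e_z|)$. This yields

$$
\int_{\Omega_\lambda\setminus W'}\int_0^1|\Psi|\,d\tau\,dX\le o(1)\,|\mu_h| .\tag{7.3}
$$

*The remaining region.* Since $y^0$ and $z^0$ tend to zero uniformly, $\Psi\ge-\min\{1,2Y_+\}-o(1)$. Fix $r\in(0,1/2)$ and let $S$ be an $r$-site set of $h_+$. Eventually $\mathcal Py\le h_++\delta$, with $\delta$ from Corollary 4.3. That corollary, (4.2) and the bound on $|W'|$ give

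$$
\int_{\Omega_\lambda\cap W'}\int_0^1\Psi\,d\tau\,dX\ge-\int_{\mathbb R^d}(1-\tau_S)\,dX-\big(Cr+o(1)\big)|\mu_h| ,\tag{7.4}
$$

with $C$ independent of $r$. Moreover,

$$
\int_{\mathbb R^d}(1-\tau_S)\,dX\le\theta_c\,\#S\le\frac{\theta_c}{1-r}|\mu_h| .
$$

Choose $r$ small. By (7.3) and (7.4), the right-hand side of (7.2) is eventually at least $\frac12(1-\theta_c/\theta)\,\theta_T|\mu_h|$. Equivalently,

$$
j(u)-j(u^0)\ge\tfrac14(1-\theta_c/\theta)\,\alpha\|u-u^0\|_Q^2 .
$$

Lemma 7.1 gives $j(u^0)-j(\hat u)\ge\frac\alpha4\|u^0-\hat u\|_Q^2$. Adding the two inequalities proves the theorem with $c_1=(1-\theta_c/\theta)/8$. □

### 7.2. Consequences for error estimation

Let $U\in\mathcal U_{\rm ad}$ have exact adjoint $p_U$, and let $P\in L^2(Q)$ approximate $p_U$. As in [19, Section 7.1], let $\eta_u$ be the $L^2(Q)$ norm of the function that equals $\alpha U+P$ where $u_a<U<u_b$, equals $\min\{\alpha U+P,0\}$ where $U=u_a$, and equals $\max\{\alpha U+P,0\}$ where $U=u_b$. By [19, Lemma 7.2],

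$$
(\alpha U+P,U-v)_Q\le\eta_u\|U-v\|_Q\qquad(v\in\mathcal U_{\rm ad}).
$$

**Corollary 7.3.** *Assume (1.3) and (1.4), and let $\bar u$ be an optimal control. If $\theta>\theta_c$, then eventually*

$$
\|\bar u-U\|_Q\le\frac2\alpha\big(\eta_u+\|p_U-P\|_Q\big)\qquad\text{for all }U\in\mathcal U_0,\ P\in L^2(Q).\tag{7.5}
$$

*If $\theta<\theta_c$, the right-hand side eventually vanishes for $U=\hat u$ and $P=p_U$, while $\|\bar u-\hat u\|_Q=(1+o(1))\|\bar u\|_Q>0$.*

*Proof.* In the first case $\bar u=\hat u\in\mathcal U_0$. Lemma 7.1 and the first-order condition give

$$
\tfrac\alpha2\|U-\bar u\|_Q^2\le(\alpha U+p_U,U-\bar u)_Q\le\big(\eta_u+\|p_U-P\|_Q\big)\|U-\bar u\|_Q .
$$

In the second case, $\eta_u=0$ by Lemma 7.1. Theorem 6.2 gives $\alpha\|\bar u\|_Q^2\asymp T$, whereas $\alpha\|\hat u\|_Q^2\le CT/\alpha$. □

The Hessian at $\hat u$ is coercive on both sides of the threshold. A local second-order test therefore cannot detect the failure of (7.5).

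**Corollary 7.4.** *Let $u$ and $N$ be as in Theorem 6.2. Partition $\Omega$ into $n_c$ convex cells of arbitrary shapes and sizes. If $U(\cdot,t)$ is constant on each cell for almost every $t$, then*

$$
\|u-U\|_Q^2\ge\Big(1-\frac{n_c}N-o(1)\Big)\|u\|_Q^2,
$$

*uniformly over the partitions.*

*Proof.* We may assume that $n_c\le N$ and that $U$ is the $L^2$ projection of $u$, so $\|U\|_Q\le\|u\|_Q$. Work in the variable $X$, with $S=\Sigma/\lambda$. Call a cell *small* if its diameter is at most $r_*$. Eventually, a small cell meets at most one ball $B_r(s)$, $s\in S$. Let $\mathcal B$ be the union of the balls that meet no small cell. By Theorem 6.2(ii),

$$
\|u\mathbf 1_{\mathcal B}\|_Q^2\ge(1-n_c/N-o(1))\|u\|_Q^2 .
$$

Every other cell $K$ satisfies $|K\cap\mathcal B|\le Cr|K|$. Indeed, by separation, a segment of length $l$ meets $\mathcal B$ in length at most $Cr(1+l)$. This suffices for $d=1$. For $d=2$, integrate over the chords parallel to a diameter of $K$. The result is at most $Cr(w+|K|)$, where $w$ is the transverse width, and convexity gives $|K|\ge wr_*/2$.

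Hence $\|U\mathbf 1_{\mathcal B}\|_Q^2\le Cr\|u\|_Q^2$, and the triangle inequality completes the proof. □

Since $N\asymp T^{-d}D^{-d/2}$, a relative error of at most $1/2$ requires at least order $T^{-d}D^{-d/2}$ cells. This is the same power of $D$ as for a uniform mesh that resolves the diffusion length.

## 8. Conclusion

In the regime (1.4), the optimal excitation of a resting FitzHugh–Nagumo medium changes character at

$$
\alpha\sim\frac{cT^2}{2E_*}\quad(d=1),\qquad\alpha\sim\frac{\pi c^2T^3}{6E_*}\quad(d=2).
$$

Above this threshold the optimal control is unique and small, and a residual bound holds for small approximate controls. Below it, optimal controls ignite the medium at sites that are asymptotically equally spaced or hexagonally arranged, up to a vanishing fraction of defects. The vanishing-diffusion limit is then singular, and no time-independent mesh of convex cells resolves the control by piecewise constants with a number of cells bounded independently of $D$.

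The structure of minimizers at $\theta=\theta_c$, the global orientation of the pattern, time-dependent meshes, and horizons long enough for recovery and repeated firing remain open.
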